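# Constructing a Pareto Front Approximation of Linear Size without Holes under Bounded Trade-Offs

Claude

*Autonomous unpublished manuscript*

**Abstract** An inherently nondominated complex spanned by $m$ known Pareto optimal outcomes may be forced to have holes. The cost of closing them is studied for a fixed number $k\ge3$ of objectives, assuming that the Pareto front is a graph over a box and has bounded trade-offs. Neither convexity nor smoothness is assumed. It is shown that $O(m)$ further outcomes always give an inherently nondominated complex that covers the box, has the known outcomes among its vertices and consists of $O(m)$ simplices. The locations of the further outcomes are fixed before any of them is computed. When the trade-off bound is at least $4k$, linearly many further outcomes are necessary in the worst case. If the front has an $\alpha$-Hölder gradient on a larger box, a sublinear power of $m$ suffices. For three objectives and $0<\alpha<1$, the exact worst-case order is $m^{2(1-\alpha)/(2-\alpha)}$. The construction also shows that any $m$ points in a fixed dimension are among the vertices of a triangulation with $O(m)$ simplices and dihedral angles at most $\pi/2+\varepsilon$, for any fixed $\varepsilon>0$.

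**Keywords** Multiobjective Optimization · Pareto Optimality · Inherent Nondominance · Monotone Interpolation · Mesh Generation

## 1 Introduction

When the objectives of a decision problem are expensive to evaluate, an interactive method cannot solve a new optimization problem each time the decision maker states a preference. One remedy is to compute some Pareto optimal outcomes beforehand and interpolate between them. Hartikainen *et al.* (2011) require the interpolant to be *inherently nondominated*, which means that none of its vectors dominates another. It is then the Pareto front of a cheap surrogate problem.

Their construction, developed into the PAINT method in (Hartikainen *et al.*, 2012), removes polytopes from a Delaunay triangulation until no dominance remains. For $m$ outcomes and $k$ objectives, they report up to $O(m^{\lceil k/2\rceil})$ polytopes and $O(m^k)$ dominance tests. For $k=2$ the result is a connected curve. For $k\ge3$ the removals may leave holes, and the decision maker cannot explore the parts of the front that lie there. This raises two questions. How many further outcomes must be computed to close all holes, and how large must the resulting complex be?

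Other simplicial approximations are given in (Lovison, 2011; Hartikainen and Lovison, 2015), which work through the decision space, and in (Nowak and Küfer, 2020), which triangulates projected outcomes. The questions also belong to monotone interpolation of scattered data, where Beliakov (2005) constructs interpolants that are not complexes spanned by data points. The only general answer that we know of is to extend the data to a full rectangular grid, a reduction used in (Han and Schumaker, 1997), and to apply the triangulation of Kuhn (1960). That triangulation preserves monotonicity (see e.g., (Gupta *et al.*, 2016)), but the grid may require order $m^{k-1}$ outcomes.

In mesh generation, adding $O(m)$ points gives a Delaunay triangulation of linear size (Bern *et al.*, 1994). Triangulations without obtuse dihedral angles exist with $O(m)$ triangles in the plane (Bern *et al.*, 1994) and with $O(m^{\lceil d/2\rceil})$ simplices in $\mathbb R^d$ (Bern *et al.*, 1995). These properties do not imply that interpolation preserves monotonicity. Gradient estimates such as those of Williams and Wintraecken (2025) need smooth functions and well-placed points.

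In this paper, we answer both questions for fronts that are graphs over a box and have trade-offs between $1/L$ and $L$. Such fronts may be nonconvex and may have arbitrary kinks. For fixed $k$ and $L$, we prove that $O(m)$ further outcomes and $O(m)$ simplices suffice, however the known outcomes are placed, and no dominance test is needed. The idea is to bend the hyperplanes of the full grid slightly, so that each of them merges into another one away from the outcome that required it. Almost all of the grid then collapses, and the remaining simplices still preserve monotonicity.

The linear number of further outcomes cannot be improved when $k\ge3$ and $L\ge4k$. For fronts with an $\alpha$-Hölder gradient we prove a sublinear bound, and for $k=3$ and $0<\alpha<1$ a matching lower bound. The sublinear bound adapts the use of weights in sliver exudation (Cheng *et al.*, 2000) and the use of the local lemma for Delaunay triangulations (Boissonnat *et al.*, 2015) to points with no separation.

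Section 2 contains the definitions and Section 3 the background on triangulations. Section 4 shows that a bent grid always gives a triangulation, and Section 5 chooses the grid and proves the main result. Error estimates follow in Section 6. Smooth fronts are treated in Section 7 and lower bounds in Section 8. Section 9 discusses decision making and open questions.

## 2 Notation and Definitions

We study the problem

$$\min_{y\in S}\ (f_1(y),\dots,f_k(y)),\qquad k\ge3. \tag{1}$$

A vector $z\in\mathbb R^k$ *dominates* $z'$ if $z\ne z'$ and $z_i\le z'_i$ for all $i$. A *complex* is a finite collection of polytopes that is closed under taking faces and in which any two members meet in a common face. Its *body* is the union of its members.

**Definition 1** (Hartikainen *et al.*, 2011) A set is *inherently nondominated* if none of its vectors dominates another. A complex is inherently nondominated if its body is.

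Put $d=k-1$, $Q=[0,1]^d$ and $\Omega=[-1,2]^d$. A vector $(x,t)\in\mathbb R^d\times\mathbb R$ lies *over* $x$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors.

**Definition 2** Let $L\ge1$. An *$L$-front* is the graph of a function $\varphi:\Omega\to\mathbb R$ such that

$$t/L\le\varphi(x)-\varphi(x+te_i)\le Lt \tag{2}$$

whenever $t\ge0$ and $x,x+te_i\in\Omega$. For $0<\alpha\le1$ and $H>0$, the front is *$(\alpha,H)$-smooth* if $\varphi$ is differentiable and $|\nabla\varphi(x)-\nabla\varphi(x')|\le H|x-x'|^\alpha$ on $\Omega$.

We assume that the Pareto front of (1) contains an $L$-front. The outcome over $x$ is then found by minimizing $f_k$ subject to $f_i\le x_i$ for $i\le d$. The cube $Q$ is the region of interest after scaling. The upper bounds use the margin $\Omega\setminus Q$ only in Section 7.

**Definition 3** Let $P$ be a finite set of known outcomes on an $L$-front, all lying over $Q$. A *completion* of $P$ is an inherently nondominated complex such that

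1. all its vertices lie on the front,
2. every $p\in P$ is a vertex, and
3. its body contains a vector over every point of $Q$.

The vertices outside $P$ are called *further outcomes*.

The third condition says that there are no holes. It also implies that no vector over $Q$ can be added to the body without creating dominance.

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the number or the positions of the known outcomes.

## 3 Background on Triangulations and Staircase Simplices

For a $d$-simplex $\sigma\subset\mathbb R^d$, let $I_\sigma g$ be the affine function that agrees with $g$ at the vertices. For a triangulation $\mathcal T$, these functions form the continuous interpolant $I_{\mathcal T}g$. If all partial derivatives of $I_{\mathcal T}\varphi$ are negative on a box, then $I_{\mathcal T}\varphi$ is strictly decreasing in each variable there. Its graph over the box is then inherently nondominated.

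The *Kuhn triangulation* of $[0,n]^d$ has one $d$-simplex for each lattice path in the cube that takes the steps $e_1,\dots,e_d$ once each, in any order. We allow these steps to tilt. Fix $0<\delta\le1/(4d)$ and define the convex cones

$$\Gamma_i=\{b\in\mathbb R^d:\ b_i\ge0,\ |b_j|\le\delta b_i\text{ for all }j\ne i\}.$$

By diagonal dominance, nonzero vectors taken from distinct cones are linearly independent.

**Definition 4** A *$\delta$-staircase simplex* is a $d$-simplex whose vertices can be ordered so that the $d$ consecutive differences lie in $\Gamma_1,\dots,\Gamma_d$, one in each cone, in any order.

**Lemma 1** *Let $\sigma\subset Q$ be a $\delta$-staircase simplex.*

1. *If $g$ is $\Lambda$-Lipschitz on $\sigma$ in the maximum norm, then $\|\nabla I_\sigma g\|\le4\Lambda/3$.*
2. *If $\varphi$ satisfies (2) and $\delta\le1/(4dL^2)$, then all partial derivatives of $I_\sigma\varphi$ lie in $[-2L,-1/(4L)]$.*

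*Proof* Write the step in $\Gamma_i$ as $\ell(e_i+\xi)$, with $\ell>0$, $\xi_i=0$ and $\|\xi\|\le\delta$. Let $\gamma$ be the gradient of the interpolant. The increment along this step, divided by $\ell$, is $\gamma_i+\gamma\cdot\xi$. Since $|\gamma\cdot\xi|\le d\delta\|\gamma\|\le\|\gamma\|/4$, the first claim follows.

For $\varphi$, the same quotient lies in $[-L-dL\delta,\,-1/L+dL\delta]$ by (2). Hence $\|\gamma\|\le\frac43\cdot\frac54L\le2L$, and $\gamma_i\le-1/L+3dL\delta\le-1/(4L)$. $\square$

Two standard results are needed in Section 7. The first describes a weighted Delaunay triangulation, obtained by projecting the lower convex hull of the points $(p,w(p))$ and triangulating its cells without new vertices (see e.g., (De Loera *et al.*, 2010)). The second is the Lovász local lemma (see e.g., (Alon and Spencer, 2016)).

**Proposition 1** *Let $Y\subset\mathbb R^d$ be locally finite and meet every ball of some fixed radius. Let $w(x)=|x|^2+\psi(x)$ be strictly convex, with $\psi$ bounded. Then $\mathbb R^d$ has a locally finite triangulation with vertex set $Y$ and the following property. If $\sigma$ is one of its $d$-simplices and $o=\frac12\nabla I_\sigma w$, then every vertex of $\sigma$ minimizes $|p-o|^2+\psi(p)$ over $p\in Y$.*

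**Proposition 2** *Consider finitely many events determined by independent random variables. If each event shares variables with at most $\Delta$ others and has probability at most $1/(3(\Delta+1))$, then with positive probability none occurs.*

## 4 Triangulations from Bent Grids

In Sections 4 and 5, distances and Lipschitz constants refer to the maximum norm. Suppose that for each $i=1,\dots,d$ we are given $n-1$ functions $g:Q\to\mathbb R$ that are $\delta$-Lipschitz. We call them *$i$-sheets* and regard the set $\{x:x_i=g(x)\}$ as a bent grid hyperplane. Sheets may cross or partly coincide.

**Definition 5** A point $x\in Q$ is a *crossing* if, for every $i$, either $x_i\in\{0,1\}$ or $x_i=g(x)$ for some $i$-sheet $g$.

Truncate the values of the $i$-sheets to $[0,1]$, add the constant functions $0$ and $1$, and sort the values at each point. This gives $\delta$-Lipschitz functions

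$$0=G_{i,0}\le G_{i,1}\le\dots\le G_{i,n}=1.$$

For $a\in\{0,\dots,n\}^d$, the map $x\mapsto(G_{i,a_i}(x))_{i=1}^d$ is a contraction of $Q$. Let $V(a)$ be its fixed point. The points $V(a)$ are exactly the crossings. If $v=V(a)$ and $w=V(a+e_i)$ are distinct, we call the pair $(v,w)$ a *leg* in direction $i$, and we call $v$ and $w$ *neighbors*.

**Lemma 2** *Let $(v,w)$ be a leg in direction $i$. Then $w-v\in\Gamma_i$, and every $i$-sheet $g$ satisfies*

$$g(v)\le v_i\iff g(w)<w_i. \tag{3}$$

*Proof* Put $b=w-v$. The fixed point equations give $|b_j|\le\delta\|b\|$ for $j\ne i$, and

$$b_i\ge G_{i,a_i}(w)-G_{i,a_i}(v)\ge-\delta\|b\|.$$

Since $\delta<1$, we must have $b_i=\|b\|$. Thus $b\in\Gamma_i$.

Among the $n+1$ functions that were sorted, at least $a_i+1$ have value at most $v_i$ at $v$. Each of these has value at most $v_i+\delta\|b\|<w_i$ at $w$. On the other hand, at most $a_i+1$ of the functions have value less than $w_i$ at $w$. Hence (3) holds for the truncated sheets. Truncation changes neither side of (3), because $0\le v_i<w_i\le1$. $\square$

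**Theorem 1** *The crossings are the vertices of a triangulation of $Q$ into $\delta$-staircase simplices. The vertices of each $d$-simplex form a path of $d$ legs.*

*Proof* Extend $V$ to a map $\Psi:[0,n]^d\to Q$ that is affine on each Kuhn simplex. Its $i$th component equals $0$ on the face $\xi_i=0$ and $1$ on the face $\xi_i=n$. Therefore $\Psi$ is onto, by the Poincaré–Miranda theorem.

By Lemma 2, the steps of a Kuhn simplex are mapped to vectors $b^i\in\Gamma_i$. The nonzero ones are linearly independent. Thus the distinct images of its vertices are affinely independent, and $\Psi$ maps the relative interior of each face onto the relative interior of a simplex. Let $\mathcal T$ be the collection of all these image simplices. It covers $Q$ and is closed under taking faces. It remains to show that distinct members have disjoint relative interiors.

We first show that the fibers of $\Psi$ are convex. Suppose that $\Psi(\xi)=\Psi(\xi')$, and divide the segment from $\xi$ to $\xi'$ into pieces that each lie in one Kuhn simplex. Summing over the pieces gives

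$$0=\sum_{i=1}^d(\xi'_i-\xi_i)\,\bar b^i,$$

where $\bar b^i\in\Gamma_i$ is an average, with positive weights, of the vectors $b^i$ of those simplices. By linear independence, $\bar b^i=0$ whenever $\xi'_i\ne\xi_i$. For such $i$, all the averaged vectors vanish. Hence $\Psi$ is constant on the segment.

Now fix $x\in Q$. For $\xi\in\Psi^{-1}(x)$, let $\tau(\xi)$ be the image of the smallest Kuhn face containing $\xi$. Then $x$ lies in the relative interior of $\tau(\xi)$. If $\xi'$ is in the same fiber and sufficiently close to $\xi$, then $\tau(\xi)$ is a face of $\tau(\xi')$. Their relative interiors meet, so they are equal. The fiber is connected, and therefore $\tau$ is constant on it. Exactly one member of $\mathcal T$ thus contains $x$ in its relative interior. $\square$

## 5 The Construction of an Approximation of Linear Size

Let $X\subset Q$ have $m\ge1$ points. In Subsection 5.1, we choose sheets for which every point of $X$ is a crossing. In Subsection 5.2, we bound the size of the resulting triangulation. Until Theorem 3, constants depend only on $d$ and $\delta$.

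### 5.1 Choice of the Sheets

We use the farthest point ordering of Gonzalez (1985), with parents chosen as in a net-tree (Har-Peled and Mendel, 2006). Start from any point of $X$ and repeatedly append a point farthest from those already chosen. Let $\rho_p$ be the distance from $p$ to the earlier points, and put $\rho_p=2$ for the first point. The numbers $\rho_p$ do not increase along the ordering, and the following hold.

- (N1) If $p\ne q$, then $\|p-q\|\ge\min\{\rho_p,\rho_q\}$.
- (N2) For $p\in X$ and $0<r\le2$, there is $q\in X$ with $\rho_q\ge r$ and $\|p-q\|<r$.

By (N2), each point $p$ other than the first has a *parent* $q$ with $\rho_q\ge2\rho_p$ and $\|p-q\|<2\rho_p$. Put $K=100/\delta$ and

$$B_p=\{x\in Q:\|x-p\|\le K\rho_p\},\qquad \chi_p(x)=\min\Big\{1,\max\Big\{0,\,4-\frac{4\|x-p\|}{K\rho_p}\Big\}\Big\}.$$

The function $\chi_p$ equals $1$ within distance $\frac34K\rho_p$ of $p$ and vanishes outside $B_p$. If $q$ is the parent of $p$, then $\chi_q=1$ on $B_p$, since $(K+2)\rho_p\le\frac34K\rho_q$. For the first point, $\chi_p=1$ on $B_p=Q$.

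Choose numbers $\lambda_{p,i}$ independently and uniformly from $[0,1/K]$, and put

$$\gamma_{p,i}(x)=p_i+\lambda_{p,i}\|x-p\|.$$

For each $p$ with parent $q$, define three $i$-sheets by

$$g^s_{p,i}=\chi_p\,(\gamma_{p,i}+20s\rho_p)+(1-\chi_p)\,g^0_{q,i},\qquad s\in\{-1,0,1\}. \tag{4}$$

The second term is omitted for the first point. Since $g^0_{p,i}(p)=p_i$, every $p\in X$ is a crossing. The other two sheets enclose a neighborhood of $p$, and all three coincide with the middle sheet of the parent outside $B_p$.

**Lemma 3** *The functions (4) are $\delta$-Lipschitz.*

*Proof* This is clear for the first point. Otherwise $g^0_{q,i}=\gamma_{q,i}$ on $B_p$, and

$$|\gamma_{p,i}+20s\rho_p-\gamma_{q,i}|\le24\rho_p$$

there. The functions $\gamma_{p,i}$ and $\gamma_{q,i}$ are $1/K$-Lipschitz, and $\chi_p$ is $4/(K\rho_p)$-Lipschitz. Thus (4) has Lipschitz constant at most $97/K<\delta$ on $B_p$. Where $\chi_p=0$, it equals $g^0_{q,i}$. The claim follows by induction along the ordering. $\square$

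### 5.2 Counting the Vertices and Simplices

The *owner* of a point $x\in Q$ is the last $p$ in the ordering with $x\in B_p$. Let $n_p$ be the number of crossings owned by $p$.

**Lemma 4** *For every $p\in X$, we have $\mathbb E[n_p^{d+1}]\le C$.*

*Proof* Call a triple $(q,i,s)$ *active* if $q$ is not later than $p$ and $x_i=g^s_{q,i}(x)$ for some $x\in B_p\cap B_q$. Let $A$ be the number of active triples.

Consider a crossing $x$ owned by $p$. By following parents in (4), the value of any sheet at $x$ can be written as $g^s_{q,i}(x)$ with $x\in B_q$. Such a $q$ is not later than $p$. Thus, in each direction $i$, the point $x$ satisfies $x_i=0$, $x_i=1$ or the equation of an active triple. A choice of one equation in each direction has at most one solution, because $\delta<1$. Consequently,

$$n_p\le(A+2)^d. \tag{5}$$

Let $q$ be earlier than $p$, with $B_p\cap B_q\ne\emptyset$, and put $D=\|p-q\|$. Then $\rho_p\le D\le2K\rho_q$. We claim that

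$$\mathbb P\big((q,i,s)\text{ is active}\big)\le C\rho_p/D. \tag{6}$$

This is trivial if $\rho_p>\rho_q/10$, so assume that $\rho_p\le\rho_q/10$. By Lemma 3, activity implies

$$|g^s_{q,i}(p)-p_i|\le2K\rho_p. \tag{7}$$

If $\chi_q(p)\ge1/2$, then $g^s_{q,i}(p)$ is affine in $\lambda_{q,i}$ with coefficient at least $D/2$.

If $\chi_q(p)<1/2$, then $D>\frac34K\rho_q$, and $q$ has a parent $q'$. We have

$$D/2\le\|p-q'\|\le K\rho_p+K\rho_q+2\rho_q\le\tfrac34K\rho_{q'}.$$

Hence $g^0_{q',i}(p)=\gamma_{q',i}(p)$, and $g^s_{q,i}(p)$ is affine in $\lambda_{q',i}$ with coefficient at least $D/4$.

In either case, condition on all the other random numbers. Then (7) confines the remaining one to an interval of length at most $16K\rho_p/D$. This proves (6).

For $j\ge0$, the points $q$ under consideration with $2^j\rho_p\le D<2^{j+1}\rho_p$ satisfy $\rho_q\ge2^j\rho_p/(2K)$. By (N1) and a volume comparison, there are at most $C$ of them. Minkowski's inequality with exponent $t=d(d+1)$ now gives

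$$(\mathbb E[A^t])^{1/t}\le3d+C\sum_{j\ge0}2^{-j/t}\le C.$$

The assertion follows from (5). $\square$

Lemma 4 bounds the number of vertices. To bound the number of simplices, we use the enclosing sheets.

**Lemma 5** *Let $p,q\in X$ be distinct and put $D=\|p-q\|$. If a crossing $w$ satisfies $\|w-p\|\le D$, then every neighbor of $w$ is within $2KD$ of $p$, and the owner of every neighbor is within $4KD$ of $p$.*

*Proof* Apply (N2) to $p$ and to $q$ with $r=D/4$. The two resulting points are distinct and at most $3D/2$ apart. The later one, say $u$, satisfies

$$D/4\le\rho_u\le3D/2,\qquad\|u-p\|\le5D/4.$$

Therefore $\|w-u\|\le10\rho_u$, and (4) gives

$$g^{-1}_{u,i}(w)<w_i<g^{1}_{u,i}(w)\quad\text{for every }i. \tag{8}$$

Let $v$ be a neighbor of $w$ in direction $i$. If $v\notin B_u$, the two sheets in (8) have the same value at $v$. By (3), their values at $w$ then cannot lie strictly on opposite sides of $w_i$, whichever way the leg is oriented. This contradicts (8).

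Thus $v\in B_u$, and $\|v-p\|\le\frac32KD+\frac54D\le2KD$. The owner of $v$ is not earlier than $u$, so its distance from $v$ is at most $K\rho_u\le2KD$. $\square$

**Lemma 6** *The neighbors of any crossing have at most $C$ different owners.*

*Proof* Call a sequence $p^0,\dots,p^j$ *spreading* if the distances $D_l=\|p^l-p^0\|$ satisfy $D_1>0$ and $D_{l+1}\ge5KD_l$. For each $j$, every finite subset of $\mathbb R^d$ with sufficiently many points contains such a sequence. This is clear for $j=1$. For the induction step, divide a set of diameter $D$ into at most $C$ parts of diameter at most $D/(10K)$. Take a spreading sequence of length $j$ in the largest part, and append a point at distance at least $D/2$ from its first member.

It therefore suffices to exclude a spreading sequence $p^0,\dots,p^4$ among the owners of the neighbors of a crossing $v$. By (N1), one of $p^0,p^1$ has $\rho\le D_1$. A neighbor $w$ owned by that point satisfies

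$$\|w-p^0\|\le(K+1)D_1\le D_2.$$

Lemma 5 for the pair $p^0,p^2$ gives $\|v-p^0\|\le2KD_2\le D_3$. Lemma 5 for the pair $p^0,p^3$ then places the owners of all neighbors of $v$ within $4KD_3$ of $p^0$. This contradicts $D_4\ge5KD_3$. $\square$

**Theorem 2** *Let $0<\delta\le1/(4d)$. Any $m\ge1$ points of $Q$ are among the vertices of a triangulation of $Q$ into at most $Cm$ $\delta$-staircase simplices, where $C$ depends only on $d$ and $\delta$.*

*Proof* By Lemma 4, we can fix the numbers $\lambda_{p,i}$ so that $\sum_pn_p^{d+1}\le Cm$. Take the triangulation of Theorem 1.

Assign each $d$-simplex to one of its vertices whose owner $p$ has the largest $n_p$. The simplex is a path of $d$ legs, and we trace this path in both directions from the assigned vertex. By Lemma 6, each step has at most $Cn_p$ possibilities, since the owner of the next vertex owns at most $n_p$ crossings. The number of $d$-simplices is therefore at most

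$$\sum_{p\in X}n_p\,(d+1)(Cn_p)^d\le Cm.\qquad\square$$

The main result follows from Theorem 2 with $\delta=1/(4dL^2)$ and Lemma 1.

**Theorem 3** *Let $k\ge3$ and $L\ge1$. For every set $X\subset Q$ of $m\ge1$ points, there is a triangulation $\mathcal T$ of $Q$ with at most $C(k,L)\,m$ vertices and simplices that has the following property. For every $L$-front, the graph of $I_{\mathcal T}\varphi$ is the body of a completion of the outcomes over $X$, with one simplex over each simplex of $\mathcal T$. All partial derivatives of $I_{\mathcal T}\varphi$ lie in $[-2L,-1/(4L)]$.*

Theorem 2 also has a consequence for mesh generation. The bound $O(m^{\lceil d/2\rceil})$ of Bern *et al.* (1995) becomes linear if any fixed excess over a right angle is allowed.

**Corollary 1** *Let $d\ge2$ and $\varepsilon>0$. Any $m\ge1$ points of $\mathbb R^d$ are among the vertices of a triangulation of a cube with at most $C(d,\varepsilon)\,m$ simplices, all of whose dihedral angles are at most $\pi/2+\varepsilon$.*

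*Proof* A simplex spanned by a path of $d$ mutually orthogonal edges has no obtuse dihedral angle. A $\delta$-staircase simplex is the image of such a simplex under a linear map whose entries differ from those of the identity by at most $\delta$. As $\delta\to0$, the change in the angle between any two hyperplanes under such a map tends uniformly to zero. Apply Theorem 2 with small $\delta$. $\square$

## 6 Error Estimates

The same construction gives convergence of the objective values and, on smooth fronts, of the trade-offs. The smoothness does not have to be known in advance.

**Theorem 4** *The triangulation in Theorem 3 can be chosen so that every $L$-front satisfies $|I_{\mathcal T}\varphi-\varphi|\le Cm^{-1/d}$ on $Q$. For the same triangulation, every $(\alpha,H)$-smooth $L$-front satisfies*

$$|I_\sigma\varphi(x)-\varphi(x)|\le CHm^{-(1+\alpha)/d},\qquad|\nabla I_\sigma\varphi-\nabla\varphi(x)|\le CHm^{-\alpha/d}$$

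*for all $d$-simplices $\sigma\in\mathcal T$ and all $x\in\sigma$. Here $C$ depends only on $k$ and $L$.*

*Proof* Add to $X$ the grid of spacing $h=1/\lceil m^{1/d}\rceil$, which has at most $3^dm$ points. Every crossing is within $h$ of a grid point, and that point has another grid point at distance $h$. By Lemma 5, every leg has length at most $(2K+1)h$. All simplices therefore have diameter at most $Ch$. The first estimate follows because $\varphi$ is Lipschitz.

In the smooth case, subtract from $\varphi$ its tangent affine function at $x$. The remainder is bounded by $CHh^{1+\alpha}$ on $\sigma$ and is $CHh^\alpha$-Lipschitz there. Its interpolant obeys the same bound on values, and Lemma 1 bounds the gradient of the interpolant. $\square$

## 7 The Special Case of Smooth Fronts

On a smooth front, the number of further outcomes can be made negligible compared with $m$. In this section we count only outcomes, and we do not claim that the number of simplices is linear.

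**Theorem 5** *Every set of $m\ge1$ outcomes over $Q$ on an $(\alpha,H)$-smooth $L$-front has a completion with at most $C(k,L,\alpha,H)\,m^{\theta}$ further outcomes, where*

$$\theta=\frac{2(1-\alpha)}{2-\alpha}\quad\text{if }k=3,\qquad\theta=1-\frac{\alpha}{(k-1)(k+2)+\alpha}\quad\text{if }k\ge4.$$

*Proof* Let the outcomes lie over $X$, and let $B(x,r)$ denote the open Euclidean ball. A number $r_0\in(0,1]$ is fixed in the last step. Until then, constants depend only on $d$ and $\alpha$.

*Step 1: further points.* Put $\beta=\alpha/(d+3)$ if $d\ge3$, and $\beta=\alpha/(1-\alpha)$ if $d=2$ and $\alpha<1$. Define

$$r(x)=\sup\{r\in(0,r_0]:\#(X\cap B(x,r))\le(r_0/r)^\beta\},\qquad N(x)=(r_0/r(x))^\beta.$$

If $d=2$ and $\alpha=1$, take $r(x)=r_0$ and $N(x)=m$ instead. The function $r$ is $1$-Lipschitz and bounded away from zero. Put $\rho=r/10$ and $\eta=1/100$.

Let $Z\subset\mathbb R^d$ be a maximal set whose distinct points satisfy $|z-z'|\ge\eta\min\{\rho(z),\rho(z')\}$, and put $Y=X\cup Z$. Every $x$ is within $\eta\rho(x)$ of $Z$. On $B(x,3\rho(x))$, the functions $\rho$ and $N$ vary by bounded factors, and this ball contains at most $CN(x)$ points of $Y$.

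*Step 2: weights.* Define $b(s)=s-3/4$ on $[0,1/2]$, $b(s)=-(1-s)^2$ on $[1/2,1]$ and $b(s)=0$ for $s\ge1$. For $p,q\in Y$ with $|q-p|\le\rho(p)/2$, including $q=p$, put

$$u_{pq}(x)=\max\{|x-p|,|q-p|\},\qquad\psi_{pq}=\rho(p)^2\,b\big(u_{pq}/\rho(p)\big).$$

The function $\psi_{pq}$ is nonpositive, is $\rho(p)$-Lipschitz and vanishes outside $B(p,\rho(p))$. On $B(p,\rho(p)/2)$ it equals $\rho(p)u_{pq}$ plus a constant. Moreover, $\psi_{pq}(x)+|x-p|^2$ is a nondecreasing convex function of $|x-p|$, so $\psi_{pq}(x)+|x|^2$ is convex.

For a small constant $\mu>0$, choose independent uniform coefficients

$$t_{pp}\in[\mu/N(p),\,2\mu/N(p)],\qquad t_{pq}\in[0,\,\mu/N(p)^2]\quad(q\ne p).$$

Put $\psi=\sum t_{pq}\psi_{pq}$ and $w(x)=|x|^2+\psi(x)$. Only terms with $p\in B(x,3\rho(x))$ affect $B(x,\rho(x))$, and their coefficients sum to at most $C\mu$. Fix $\mu$ so that this sum is at most $\eta^2$. Then $-2\eta^2\rho(x)^2\le\psi(x)\le0$, and $\psi$ is $\rho(x)$-Lipschitz on $B(x,\rho(x))$. Also, $w(x)-|x|^2/2$ is convex, and it remains convex if one term of $\psi$ is deleted.

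Take the triangulation of Proposition 1. Let $\sigma$ be a $d$-simplex with vertex $p$, and put $o=\frac12\nabla I_\sigma w$. Comparison with a point of $Z$ near $o$ gives

$$|p-o|^2\le\eta^2\rho(o)^2+2\eta^2\rho(p)^2.$$

Since $\rho$ is $1/10$-Lipschitz, it follows that $|p-o|\le3\eta\rho(p)$. Hence every vertex $p$ of $\sigma$ satisfies

$$\operatorname{diam}\sigma\le\rho(p)/10,\qquad|\nabla I_\sigma w-2p|\le\rho(p). \tag{9}$$

*Step 3: gradients for $d\ge3$.* For $z\in Z\cap\Omega$, put $\kappa_z=C_1N(z)^{d+3}$. Call a $d$-simplex $\sigma$ with vertices in $Y\cap B(z,\rho(z))$ *bad* if $|\nabla I_\sigma u_{pq}|>\kappa_z$ for some vertices $p,q$ for which $u_{pq}$ is defined. Badness does not depend on the coefficients. Let $E_z$ be the event that some bad simplex satisfies (9).

Consider a bad simplex that satisfies the diameter bound in (9). The vector $\nabla I_\sigma w$ is affine in the corresponding $t_{pq}$, with coefficient of norm greater than $\rho(p)\kappa_z$. Given the other coefficients, (9) confines $t_{pq}$ to an interval of length at most $2/\kappa_z$. There are at most $CN(z)^{d+1}$ simplices to consider, so

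$$\mathbb P(E_z)\le CN(z)^{d+1}\cdot N(z)^2/\kappa_z=C/C_1.$$

The event $E_z$ involves only coefficients with $p\in B(z,3\rho(z))$. By the separation of $Z$, it shares coefficients with at most $C$ other events. For large $C_1$, Proposition 2 gives coefficients for which no $E_z$ occurs.

Let $\sigma$ be a $d$-simplex of the triangulation that meets $Q'=[-1/2,3/2]^d$. It lies in $B(z,\rho(z))$ for some $z\in Z\cap\Omega$, and it is not bad. Order its vertices as $v^0,\dots,v^d$, and let $\ell_j$ be the distance from $v^j$ to the earlier vertices. The function

$$h_j(x)=\max\{0,\ell_j-|x-v^j|\}$$

is $1$-Lipschitz and vanishes at the earlier vertices. It is the difference of two functions $u_{pq}$, so $|\nabla I_\sigma h_j|\le2\kappa_z$.

Let $g$ be $\Lambda$-Lipschitz on $\sigma$. Choose numbers $a_j$ successively so that $g=g(v^0)+\sum_ja_jh_j$ at the vertices. Before $a_j$ is chosen, the remainder vanishes at the earlier vertices and has Lipschitz constant at most $\Lambda+\sum_{l<j}|a_l|$. Thus $|a_j|\le2^{j-1}\Lambda$, and $|\nabla I_\sigma g|\le C\kappa_z\Lambda$. Applying this to $\varphi$ minus its tangent affine function at a vertex $v$ gives

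$$|\nabla I_\sigma\varphi-\nabla\varphi(v)|\le CH\rho(v)^\alpha N(v)^{d+3}\le CHr_0^\alpha. \tag{10}$$

*Step 4: gradients for $d=2$.* Here any choice of the coefficients works. Let $\sigma$ be a triangle meeting $Q'$, with longest side $[p,q]$ of length $D$ and third vertex $v$. Let $y\in[p,q]$ be the foot of the altitude from $v$, and put $\tau=|v-y|$. Label the vertices so that $s=|y-p|\le D/2$. Write $\rho=\rho(v)$ and $N=N(v)$.

By (9), the function $I_\sigma w-w$ is $C\rho$-Lipschitz on $\sigma$. It vanishes at $v$, so its value at $y$ is at most $C\rho\tau$. At $y$, the interpolant of $|x|^2/2$ exceeds that function by $s(D-s)/2\ge sD/4$. The corresponding excess for $|x-v|$ is nonnegative and at least $2s(D-s)/D-\tau\ge s-\tau$. Since $w-|x|^2/2-t_{vv}\psi_{vv}$ is convex,

$$\frac{sD}{4}+\frac{\mu\rho}{N}(s-\tau)\le C\rho\tau.$$

Consequently,

$$\tau/s\ge c\,(D/\rho+1/N)\ge c\,(D/\rho)^\alpha N^{-(1-\alpha)}.$$

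Let $g$ be $\varphi$ minus its tangent affine function at $v$. It is $HD^\alpha$-Lipschitz on $\sigma$. The derivative of $I_\sigma g$ along $[p,q]$ has absolute value at most $HD^\alpha$. By comparing the values at $v$ and $y$ with the value at $p$, the derivative along the altitude has absolute value at most $HD^\alpha(2s+\tau)/\tau$. Therefore,

$$|\nabla I_\sigma\varphi-\nabla\varphi(v)|\le CH\rho^\alpha N^{1-\alpha}\le CHr_0^\alpha. \tag{11}$$

*Step 5: conclusion.* Choose $r_0$ so that the bound in (10) or (11) is less than $1/L$. The interpolant then has negative partial derivatives on $Q'$. The simplices that meet $Q$ lie in $Q'$, so lifting them to the graph of the interpolant gives a completion. Its further outcomes lie over $Z\cap\Omega$.

Constants may now depend on $r_0$. At most $C$ points of $Z\cap\Omega$ have $r(z)=r_0$, which settles the case $d=2$, $\alpha=1$. Otherwise, consider the remaining points with $R/2<r(z)\le R$. They are $cR$-separated, so there are at most $CR^{-d}$ of them. Each ball $B(z,2R)$ contains at least $cR^{-\beta}$ points of $X$, and these balls have bounded overlap. Thus there are also at most $CmR^\beta$ of them. Summing over $R=2^{-j}r_0$ gives

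$$\#(Z\cap\Omega)\le C+C\sum_R\min\{R^{-d},mR^\beta\}\le Cm^{d/(d+\beta)}=Cm^\theta.\qquad\square$$

For $k=3$ and $\alpha=1$, the constant bound also follows from known normal estimates for triangles of small circumradius (see e.g., (Khoury and Shewchuk, 2019)).

## 8 Examples Requiring Many Further Outcomes

The examples in this section apply to every completion, including one chosen with full knowledge of the front. Each front used is the Pareto front of (1) with $S=\Omega$ and $f(x)=(x,\varphi(x))$.

### 8.1 Fronts with Kinks

**Theorem 6** *Let $k\ge3$, $L\ge4k$ and $m\ge2k+1$. There is an $L$-front with at most $m$ known outcomes for which every completion has at least $\lfloor m/(2k+1)\rfloor$ further outcomes.*

*Proof* For $i=1,\dots,k$, let $q^i\in\mathbb R^k$ have $i$th component $-1/4$ and all other components $1$. Let $b^i$ have $i$th component $2$ and all other components $-1$. Take $\lfloor m/(2k+1)\rfloor$ copies of

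$$\{0,q^1,\dots,q^k,b^1,\dots,b^k\},$$

translated by distinct integer multiples of $10(e_1-e_2)$, and call their union $P$. The difference $\Delta$ of any two distinct points of $P$ has a component at least $\|\Delta\|/4$.

Put $\omega(s)=\max\{Ls,s/L\}$. Since $L\ge4k$, every such difference satisfies $\Delta_k+\sum_{i\le d}\omega(\Delta_i)\ge0$. Hence the function

$$\varphi(x)=\min_{p\in P}\Big(p_k+\sum_{i=1}^d\omega(p_i-x_i)\Big) \tag{12}$$

interpolates $P$, and it satisfies (2). After a uniform scaling and a translation, $P$ lies over $Q$. We keep the original coordinates in the rest of the proof.

We show that every completion has a further outcome of maximum norm at most $2$. Suppose that it does not. The projection to the first $d$ coordinates is injective on the body, and the projections of the $d$-dimensional polytopes cover $Q$. Thus $0$ is a vertex of a $d$-dimensional polytope $\sigma$.

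Let $v$ be another vertex of $\sigma$. Then $\|v\|\ge1$, so $v/\|v\|\in\sigma$. This vector cannot dominate any $q^i$, and therefore $v_i\ge-\|v\|/4$ for all $i$. If $\|v\|\ge2$, then $2v/\|v\|\in\sigma$ has one component equal to $2$ and all components at least $-1/2$. It is then dominated by some $b^i$. Hence $\|v\|<2$, and $v$ is one of the $q^i$.

Since $d\ge2$, the polytope $\sigma$ contains two distinct points $q^i$ and $q^j$. Their midpoint has positive components and is dominated by $0$, a contradiction. The same argument applies to every copy, and the balls of radius $2$ around their centers are disjoint. $\square$

### 8.2 Smooth Fronts

**Theorem 7** *Let $k\ge3$, $L>1$, $H>0$ and $0<\alpha<1$. For all sufficiently large $m$, there is an $(\alpha,H)$-smooth $L$-front with at most $m$ known outcomes for which every completion has at least*

$$c\,m^{\frac{2(1-\alpha)}{(2-\alpha)(k-2)}}$$

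*further outcomes, where $c=c(k,L,\alpha,H)>0$.*

*Proof* Use the coordinates $y=(z_1-z_k,\dots,z_d-z_k)$ and $t=z_1+\dots+z_k$. Two vectors of an inherently nondominated set satisfy $|\Delta z_k|\le\|\Delta y\|$, since otherwise all components of $\Delta z$ have the same strict sign. Hence

$$|\Delta t|\le2k|\Delta y|. \tag{13}$$

Let $\Pi$ be a two-dimensional plane through $y^0=(1/2,\dots,1/2)$. In a fixed small square around $y^0$ in $\Pi$, place $n\asymp R^{-2}$ discs of radius $R$ with centers at least $4R$ apart. Mark $N\ge16$ equally spaced points on each boundary circle, with $N$ even.

At every second marked point, put a scaled copy of a fixed smooth bump on $\mathbb R^d$, with radius $R/N$ and height $\varepsilon(R/N)^{1+\alpha}$. The supports are disjoint and contain no other marked points. Let $\psi$ be the sum of the bumps. Both $|\nabla\psi|$ and the $\alpha$-Hölder constant of $\nabla\psi$ are at most $C\varepsilon$.

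For small fixed $\varepsilon$, the surface $t=d/2+\psi(y)$ is the graph of a function $z_k=\varphi(z_1,\dots,z_d)$ with

$$\partial_i\varphi=\frac{-1+\partial_i\psi}{1+\sum_j\partial_j\psi}.$$

It is thus an $(\alpha,H)$-smooth $L$-front. Let $P$ consist of its $nN$ points whose $y$-coordinates are marked. They lie over points near the center of $Q$.

Consider a completion with $s$ further outcomes. Over $Q$, its body is the graph of a continuous decreasing function. For any $y$ in one of the discs, the line with this $y$-coordinate contains a vector that dominates a known outcome and a vector dominated by it, both within distance $CR$ of that outcome. By the intermediate value theorem, the line meets the body. By (13), the body is therefore the graph of a $2k$-Lipschitz function $t=U(y)$ on a set containing the discs.

Project the polytopes to the $y$-coordinates, intersect them with $\Pi$, and triangulate the resulting polygons without new vertices. The triangles cover the discs, $U$ is affine on each triangle, and the marked points are vertices.

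Suppose that some disc has no vertex in its interior. Every edge meeting the interior then crosses the disc in a chord, and these chords do not cross each other. There is at least one chord, because a triangle contains at most three marked points. Among the closed arcs cut off by chords, choose an inclusion-minimal arc $A$ with at least three marked points. Consider the triangle adjacent to its chord on the side of $A$. The arc $A$ is covered by this triangle and at most two smaller arcs cut off by its other sides. Thus $A$ contains at most $3+2+2=7$ marked points.

All points of $A$ are consequently within $CR/N^2$ of its chord. Project three consecutive marked points of $A$ orthogonally to the chord. As $U$ is affine there, its value at the middle projection lies between its values at the other two. At the marked points themselves, the outer values are equal and the middle one differs from them by $\varepsilon(R/N)^{1+\alpha}$. The Lipschitz bound gives

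$$\varepsilon(R/N)^{1+\alpha}\le CR/N^2.$$

Choose $N\asymp R^{-\alpha/(1-\alpha)}$ large enough to violate this inequality. Then every disc has an unmarked vertex in its interior.

It remains to count the unmarked vertices. A projected polytope is $\operatorname{conv}(F\cup T)$, where $F\subset\Pi$ consists of marked points and $T$ comes from further outcomes. Its intersection with $\Pi$ is $\operatorname{conv}(F\cup(\operatorname{conv}T\cap\Pi))$. An unmarked vertex is therefore an extreme point of $\operatorname{conv}T\cap\Pi$. The smallest face of $\operatorname{conv}T$ containing it meets $\Pi$ only in that point and has dimension at most $d-2$. By Carathéodory's theorem, the vertex is determined by at most $d-1$ further outcomes. Hence $n\le s^{d-1}=s^{k-2}$.

Finally, take $R\asymp m^{-(1-\alpha)/(2-\alpha)}$ so that $nN\le m$. Then $n\ge cm^{2(1-\alpha)/(2-\alpha)}$, which proves the claim. $\square$

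**Corollary 2** *For fixed $k\ge3$ and $L\ge4k$, the worst-case number of further outcomes needed to complete at most $m$ outcomes on an $L$-front is $\Theta(m)$. For $k=3$ and fixed $L>1$, $H>0$ and $0<\alpha<1$, the worst-case number on $(\alpha,H)$-smooth $L$-fronts is $\Theta(m^{2(1-\alpha)/(2-\alpha)})$.*

## 9 Concluding Remarks on Decision Making with the Approximation

For a fixed number of objectives and bounded trade-offs, the holes of an inherently nondominated approximation can be closed by increasing the number of computed outcomes by a constant factor. The triangulation in Theorem 3 depends only on $L$ and on the first $k-1$ components of the known outcomes. All further outcomes can therefore be computed in one parallel batch before the decision maker is involved. Using one binary variable for each simplex gives a mixed integer linear surrogate problem of size $O(m)$.

For any problem with a compact outcome set, replacing $P$ by $f(S)$ in (12) defines a function that satisfies (2). Each of its values requires one scalarized problem, and The construction of Theorem 3 applies to its graph. Where the actual Pareto front has gaps or steeper trade-offs, however, the vertices lie on this envelope and need not be attainable outcomes.

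Several questions remain open. Our constants grow quickly with $k$ and $L$, and we have not analyzed the running time of the construction. For $k\ge4$, the exponents in Theorems 5 and 7 do not match. In particular, we have not determined whether a bounded number of further outcomes always suffices when $k\ge4$ and the front has a Lipschitz gradient.
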